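# ATTAINABLE VIOLATIONS OF PRIOR QUASI-NEWTON RELATIONS IN VARIABLE METRIC UPDATING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nazareth showed that, after an exact line search, the BFGS update is the member of the Broyden class that least violates the quasi-Newton relation on the preceding step. We extend this principle to any number of steps and to all positive definite matrices, with no condition on the line searches. Violations are measured in the norm defined by the inverse of the approximating matrix. Under a generic rank condition we determine exactly which bounds on them can be met. One block BFGS update meets such a bound simultaneously in the norm of every matrix that meets it. For strongly convex functions with Lipschitz gradient and hessian, the principle yields a globally convergent method, using one gradient per iteration, whose R-order is at least the positive root of $\omega^n(\omega-1)=1$.

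## 1. Introduction

A variable metric method for minimizing $f(x)$, $x\in R^n$, maintains a positive definite approximation $H$ to the inverse hessian. After a step $\delta x$ with gradient change $\delta g$, where $\delta x^T\delta g>0$, it replaces $H$ by a matrix $H_+$ satisfying the quasi-Newton relation $H_+\delta g=\delta x$. With $\rho=1/\delta x^T\delta g$, the BFGS and DFP updates are

$$H_+^B=(I-\rho\,\delta x\,\delta g^T)H(I-\rho\,\delta x\,\delta g^T)^T+\rho\,\delta x\,\delta x^T, \tag{1.1a}$$

$$H_+^D=H-\frac{H\delta g\,\delta g^TH}{\delta g^TH\delta g}+\rho\,\delta x\,\delta x^T. \tag{1.1b}$$

Their affine combinations form the Broyden class.

Let $\delta x_-,\delta g_-$ belong to the preceding step. Suppose that $H\delta g_-=\delta x_-$ and that $\delta x^T\delta g_-=0$, as happens after an exact line search. Nazareth, 1983, Theorem 2.2, proves that $H_+^B$ minimizes

$$\|\bar H\delta g_--\delta x_-\|_W \tag{1.2}$$

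over the matrices $\bar H$ of the Broyden class, for every positive definite $W$ with $W\delta x=\delta g$. Here $\|v\|_W^2=v^*Wv$. For $W=H^{-1}$ the minimizer is $H_+^D$. Mifflin & Nazareth, 1994, develop this into a rule for the Broyden parameter, again using one prior step.

For several steps, collect the steps as the columns of an $n\times m$ matrix $S$ and the gradient changes as the columns of $Y$, and put $M=Y^TS$. Schnabel, 1983, shows that for independent steps a positive definite solution of $\bar HY=S$ exists exactly when $M$ is symmetric and positive definite. Since this usually fails, later work has sought a compromise.

Gratton, Malmedy & Toint, 2015, Boutet, Haelterman & Degroote, 2021, and Scieur et al., 2021, use sums of squares in a fixed norm, which do not ensure positive definiteness. Closest to our aim are Vlček & Lukšan, 2020, who modify the block BFGS update so as to retain descent with least violation of the prior relations, and Gubarev, 2026, who preserves positivity while adapting the number of relations imposed. To our knowledge, the set of violations that positive definite matrices can achieve has not been determined.

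We write $A>0$ for a symmetric positive definite matrix and $A\le B$ when $B-A$ is positive semidefinite. Define the *violation matrices*

$$V_W(\bar H)=(\bar HY-S)^TW(\bar HY-S),$$

$$V(\bar H)=V_{\bar H^{-1}}(\bar H)=Y^T\bar HY+S^T\bar H^{-1}S-M-M^T. \tag{1.3}$$

The number $z^TV_W(\bar H)z$ is the squared violation on the combined step $Sz$. Thus a bound $V(\bar H)\le T$ controls all steps and their combinations, and a zero diagonal entry of $T$ imposes a relation exactly. If $\bar H\delta g=\delta x$, the weight $\bar H^{-1}$ is one of Nazareth's. This weight also appears in the scalar criteria of Li, 2018, and Berglund, Zhang & Johansson, 2024.

Call the data *regular* if $\operatorname{rank}M=\operatorname{rank}S=\operatorname{rank}Y\ge1$. This holds if $M$ is nonsingular, or if $S$ and $Y$ both have rank $n$, and hence it holds generically.

Our main result, Theorem 2.2, gives for regular data a necessary and sufficient condition for $V(\bar H)\le T$ to be solvable. It also constructs a single update that meets the bound in the norm of every solution. For arbitrary data the same condition characterizes the bounds that can be approached. We deduce a formula for the least worst-case violation, recover Nazareth's theorem, and prove that a method based on the principle has the R-order of the sequential secant method on smooth strongly convex functions.

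## 2. Variational Principle for Several Prior Steps

We need a preliminary fact about a matrix inequality. It is a rectangular form of results of Ando, 1973, and Engwerda, Ran & Rijkeboer, 1993, and the proof follows the optimal control argument of Willems, 1971. We include it because singular cases are essential below. The symbol $\dagger$ denotes the pseudoinverse.

**Theorem 2.1:** Let $C,D$ be real $r\times m$ matrices of rank $r$. Let $Q$ be real symmetric, with $z^*Qz\ge2|z^*C^TDz|$ for all $z\in\mathbb C^m$. Then the set

$$\mathcal G=\{G>0:\ C^TGC+D^TG^{-1}D\le Q\}$$

has a least element $G_*$. It is the limit of the nondecreasing sequence

$$G_0=0,\qquad G_{j+1}=D(Q-C^TG_jC)^\dagger D^T. \tag{2.1}$$

**Proof:** For real vectors $z_1,\dots,z_j$ put

$$\Theta_j(z_1,\dots,z_j)=\sum_{l=1}^jz_l^TQz_l-2\sum_{l=1}^{j-1}z_l^TC^TDz_{l+1}.$$

With $z(\psi)=\sum_le^{il\psi}z_l$, this is the mean over $0\le\psi\le2\pi$ of

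$$z(\psi)^*Qz(\psi)-2\operatorname{Re}\big(e^{-i\psi}z(\psi)^*C^TDz(\psi)\big).$$

Hence $\Theta_j\ge0$. For $u\in R^r$ let $p_0(u)=0$ and

$$p_j(u)=\sup_{z_1,\dots,z_j}\{2u^TDz_1-\Theta_j(z_1,\dots,z_j)\}.$$

Taking the last vector to be zero shows that $p_{j+1}\ge p_j$. Every $u$ has the form $Cz_0$, and then the expression in braces equals $z_0^TQz_0-\Theta_{j+1}(z_0,\dots,z_j)$. So $p_j(u)\le z_0^TQz_0$ for all $j$.

Separating the first vector from the others gives

$$p_{j+1}(u)=\sup_z\{2u^TDz-z^TQz+p_j(Cz)\}. \tag{2.2}$$

Suppose $p_j(u)=u^TG_ju$. Since (2.2) is finite, $Q-C^TG_jC$ is positive semidefinite and has $D^Tu$ in its range. The supremum is therefore $u^TG_{j+1}u$. Thus $G_j$ increases to a limit $G_*\ge0$, and by (2.2) the matrix $G=G_*$ satisfies

$$u^TGu\ge2u^TDz-z^TQz+z^TC^TGCz\qquad\text{for all real }u,z. \tag{2.3}$$

If $G_*u=0$, letting $z$ tend to zero along each direction gives $D^Tu=0$, so $u=0$. Hence $G_*>0$.

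For $G>0$, minimizing over $u$ shows that (2.3) is equivalent to $G\in\mathcal G$. Therefore $G_*\in\mathcal G$. Finally, if $G\in\mathcal G$ and $G_j\le G$, then (2.2) and (2.3) give $G_{j+1}\le G$. By induction $G_*\le G$. □

Let the data be regular, of rank $r$. Factor $Y=Y_0C$ and $S=S_0D$, where $Y_0,S_0$ have $r$ columns. The matrix $Y_0^TS_0$ is nonsingular, so we may arrange that $Y_0^TS_0=I$. Then $M=C^TD$. Given $H>0$ and an $r\times r$ matrix $G>0$, define

$$U(G,H)=(I-S_0Y_0^T)H(I-S_0Y_0^T)^T+S_0GS_0^T. \tag{2.4}$$

This is Schnabel's block BFGS update for the steps $S_0G$ and gradient changes $Y_0$. It is positive definite, because its quadratic form vanishes at $u$ only if $S_0^Tu=0$ and $u=Y_0S_0^Tu$.

For arbitrary data and $z\in\mathbb C^m$ put

$$\varphi(z)=2\big(|z^*Mz|-\operatorname{Re}z^*Mz\big).$$

**Theorem 2.2:** Let $S,Y$ be real $n\times m$ matrices and let $T$ be real symmetric. Consider the condition

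$$z^*Tz\ge\varphi(z)\qquad\text{for all }z\in\mathbb C^m. \tag{2.5}$$

(i) If some $\bar H>0$ satisfies $V(\bar H)\le T$, then (2.5) holds.

(ii) Suppose the data are regular and (2.5) holds. Let $H>0$, let $G_*$ be given by Theorem 2.1 with $Q=T+M+M^T$, and put $H_+=U(G_*,H)$. Then $H_+>0$ and $V(H_+)\le T$.

(iii) Under the assumptions of (ii), the same matrix satisfies

$$V_W(H_+)\le V(H_+)\le T$$

for every $W=\tilde H^{-1}$ such that $\tilde H>0$ and $V(\tilde H)\le T$.

(iv) For arbitrary data, (2.5) holds if and only if for every $\varepsilon>0$ some $\bar H>0$ satisfies $V(\bar H)\le T+\varepsilon I$.

**Proof:** (i) By the Cauchy–Schwarz inequality,

$$\|Yz\|_{\bar H}^2+\|Sz\|_{\bar H^{-1}}^2\ge2|z^*Mz|.$$

With (1.3) this gives $z^*V(\bar H)z\ge\varphi(z)$.

(ii) Condition (2.5) says that $z^*Qz\ge2|z^*Mz|$, so Theorem 2.1 applies. From (2.4) we have $H_+Y_0=S_0G_*$, and so $H_+^{-1}S_0=Y_0G_*^{-1}$. Consequently

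$$H_+Y-S=S_0(G_*C-D),\qquad S_0^TH_+^{-1}S_0=G_*^{-1}. \tag{2.6}$$

It follows that

$$V(H_+)=(G_*C-D)^TG_*^{-1}(G_*C-D)=C^TG_*C+D^TG_*^{-1}D-M-M^T\le T.$$

(iii) Put $K=S_0^TWS_0$ and $\tilde G=Y_0^T\tilde HY_0$. Then

$$\tilde G-K^{-1}=(Y_0-WS_0K^{-1})^T\tilde H(Y_0-WS_0K^{-1})\ge0.$$

The inequality $V(\tilde H)\le T$ reads $C^T\tilde GC+D^TKD\le Q$. It remains true when $\tilde G$ is replaced by $K^{-1}$, so $K^{-1}\in\mathcal G$. Since $G_*$ is the least element, $K\le G_*^{-1}$. By (2.6),

$$V_W(H_+)=(G_*C-D)^TK(G_*C-D)\le V(H_+).$$

(iv) The "if" part follows from (i). Conversely, assume (2.5) and enlarge the data to

$$S'=[S,\ \eta I],\qquad Y'=[Y,\ \eta I],\qquad 0<\eta\le1.$$

These are regular. For $z'=(z,u)$, the numbers $(Y'z')^*S'z'$ and $z^*Mz$ differ by at most $c\eta\|z'\|^2$, where $c$ depends only on $S$ and $Y$. The function $2(|\mu|-\operatorname{Re}\mu)$ has Lipschitz constant 4. So when $4c\eta\le\varepsilon$, the enlarged data satisfy (2.5) with the bound $\operatorname{diag}(T,0)+\varepsilon I$. Apply (ii) and take the leading $m\times m$ block. □

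We can now pose the variational problem. Let $m\ge2$, and let the last columns of $S$ and $Y$ be the current pair, with $\delta x^T\delta g>0$. Assign positive tolerances $\tau_j$ to the other columns, put $T_0=\operatorname{diag}(\tau_1^2,\dots,\tau_{m-1}^2,0)$, and consider

$$\min\{t:\ \bar H>0,\ V(\bar H)\le tT_0\}. \tag{2.7}$$

This imposes the current relation exactly and minimizes the worst relative violation over all combinations of prior steps.

**Theorem 2.3:** Let the data in (2.7) be regular.

(i) The minimum is

$$t_*=\sup\{\varphi(z):\ z^*T_0z=1\}. \tag{2.8}$$

It is attained by the update $H_+$ of Theorem 2.2 with $T=t_*T_0$.

(ii) Suppose also that all nonzero values of $z^*Mz$ have argument in $[-\theta,\theta]$, where $0\le\theta\le\pi/2$. Let $W=\tilde H^{-1}$, where $\tilde H$ is any solution of (2.7). Then $V_W(H_+)\le t_*T_0$, while every symmetric $\bar H$ with $V_W(\bar H)\le tT_0$ has

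$$t\ge t_*\cos^2(\theta/2).$$

The factor $\cos^2(\theta/2)$ cannot be improved.

**Proof:** (i) The last row and column of $V(H_+^B)$ vanish, so (2.7) is feasible for large $t$. On the null space of $T_0$ we have $z^*Mz=|z_m|^2\delta g^T\delta x\ge0$, so $\varphi=0$ there. Hence (2.5) holds for $T=tT_0$ exactly when $t\ge t_*$. Now apply Theorem 2.2.

(ii) The first claim is Theorem 2.2(iii). For the second we may assume $t_*>0$. Let $z$ run through a maximizing sequence in (2.8). Write $\mu=z^*Mz=|\mu|e^{i\psi}$ and $a=\|Yz\|_{\tilde H}$. Since $\|Sz\|_W\ge|\mu|/a$,

$$t_*-\varphi(z)\ge a^2+\|Sz\|_W^2-2|\mu|\ge(a-|\mu|/a)^2.$$

Also $|\mu|\ge\varphi(z)/4$ stays away from zero. Therefore $a^2/|\mu|\to1$.

The number $(Yz)^*\bar HYz$ is real, so

$$|\operatorname{Im}\mu|=|\operatorname{Im}(Yz)^*(\bar HY-S)z|\le a\sqrt t.$$

Since $(\operatorname{Im}\mu)^2=|\mu|\,\varphi(z)\cos^2(\psi/2)$, the bound follows in the limit.

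For sharpness take $n=m=3$, $\tau_1=\tau_2=1$, $Y=I$ and $S=\operatorname{diag}(R_\theta,1)$, where $R_\theta$ is the plane rotation through $\theta$. Then $V(I)=4\sin^2(\theta/2)T_0$, and a unit eigenvector of $R_\theta$ gives $\varphi=4\sin^2(\theta/2)$. So $\tilde H=I$ solves (2.7). The matrix $\bar H=\operatorname{diag}(\cos\theta,\cos\theta,1)$ has $V_I(\bar H)=\sin^2\theta\;T_0=t_*\cos^2(\theta/2)T_0$. □

With one prior step, $H_+$ is exactly optimal in every one of Nazareth's norms, provided $\det M>0$.

**Corollary 2.4:** Let $S=[\delta x_-,\delta x]$ and $Y=[\delta g_-,\delta g]$, with $\delta x^T\delta g>0$. Let $H>0$.

(i) If $\det M>0$, the update $H_+$ of Theorem 2.3 minimizes (1.2) over all symmetric $\bar H$ with $\bar H\delta g=\delta x$, for every $W>0$ with $W\delta x=\delta g$.

(ii) If $H\delta g_-=\delta x_-\ne0$ and $\delta x^T\delta g_-=0$, then $\det M>0$ and $H_+=H_+^B$. Moreover $H_+^D$ minimizes (1.2) over the same set when $W=H^{-1}$.

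**Proof:** (i) Put $\Delta=\delta x^T\delta g_--\delta g^T\delta x_-$. For every competing $\bar H$, the residual $v=\bar H\delta g_--\delta x_-$ satisfies $\delta g^Tv=\Delta$. Hence

$$\|v\|_W^2=\rho\Delta^2+\|v-\rho\Delta\,\delta x\|_W^2. \tag{2.9}$$

Let $S'=[\delta x_-+\rho\Delta\,\delta x,\ \delta x]$. The matrix $Y^TS'$ is symmetric, has determinant $\det M$, and has a positive diagonal entry. It is therefore positive definite. By Theorem 2.2(ii) with $T=0$, some $\bar H>0$ satisfies $\bar HY=S'$.

For the original data this matrix has $V(\bar H)=\operatorname{diag}(\rho\Delta^2,0)$. Since $H_+$ does at least as well, (2.9) with $W=H_+^{-1}$ forces its residual to be $\rho\Delta\,\delta x$. By (2.9) this residual is optimal for every allowed $W$.

(ii) Here $M$ is triangular with positive diagonal. From (1.1a), the residual of $H_+^B$ is $\rho\Delta\,\delta x$, so $(H_+-H_+^B)Y=0$. On $\ker S^T$ both updates have the same quadratic form as $H$. Since $R^n=\operatorname{range}Y\oplus\ker S^T$, they coincide.

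Finally, $\delta g^Tv=\Delta$ implies $\|v\|_{H^{-1}}^2\ge\Delta^2/\delta g^TH\delta g$, with equality when $v$ is a multiple of $H\delta g$. By (1.1b), the residual of $H_+^D$ is such a multiple. □

We turn to a method in which (2.7) is the only rule for updating. Choose $x_0$, a matrix $H_0=LL^T>0$ with $L$ square, and $0<\sigma<1/2$. Write $g_k=\nabla f(x_k)$, and set $x_{k+1}=x_k-\alpha_kH_kg_k$, where $\alpha_k$ is the largest of $1,\frac12,\frac14,\dots$ for which

$$f(x_k-\alpha H_kg_k)\le f(x_k)-\sigma\alpha\,g_k^TH_kg_k.$$

Put $\delta x_k=x_{k+1}-x_k$ and $\delta g_k=g_{k+1}-g_k$. Let $H_{k+1}$ be any solution of (2.7) for

$$\begin{gathered}S=[L,\delta x_0,\dots,\delta x_k],\qquad Y=[L^{-T},\delta g_0,\dots,\delta g_k],\\ T_0=\operatorname{diag}(I_n,\tau_0^2,\dots,\tau_{k-1}^2,0),\qquad \tau_j=(j+1)\,g_j^TH_0g_j.\end{gathered} \tag{2.10}$$

The first $n$ columns represent $H_0$ by artificial steps. They make the data regular, so Theorem 2.3 supplies a solution whenever $\delta x_k^T\delta g_k>0$.

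**Theorem 2.5:** Suppose that $\lambda I\le\nabla^2f(x)\le\Lambda I$ on $R^n$, with $\lambda>0$, and that $\nabla^2f$ is Lipschitz continuous. Let $x_*$ be the minimizer, and suppose the method does not reach it in finitely many steps. Then:

(i) The matrices $H_k$ and $H_k^{-1}$ are bounded, and $x_k\to x_*$.

(ii) For all large $k$ we have $\alpha_k=1$, and the convergence is Q-superlinear.

(iii) Let $\omega_n$ be the positive root of $\omega^n(\omega-1)=1$. For every $1<\omega<\omega_n$, we have $\|x_k-x_*\|\le\exp(-\omega^k)$ for all large $k$.

**Proof:** We write $a\lesssim b$ for $a\le cb$ with $c$ independent of the iteration indices. Put $e_k=(f(x_k)-f(x_*))^{1/2}$. This sequence decreases, and it is comparable with both $\|x_k-x_*\|$ and $\|g_k\|$. In particular $\tau_j$ is comparable with $(j+1)e_j^2$.

Let $A=\nabla^2f(x_*)$, and let $A_j$ be the mean of the hessian over the $j$th step. Then

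$$A_j\delta x_j=\delta g_j,\qquad\|\delta x_j\|\lesssim e_j,\qquad\|A_j-A\|\lesssim e_j.$$

(i) The matrix $A_k^{-1}$ satisfies the current relation in (2.10). Its residuals on the first $n$ columns are bounded, and for $j<k$

$$\|A_k^{-1}\delta g_j-\delta x_j\|=\|A_k^{-1}(A_j-A_k)\delta x_j\|\lesssim e_j^2\lesssim\tau_j/(j+1).$$

Since $\sum(j+1)^{-2}<\infty$, the Cauchy–Schwarz inequality gives $V(A_k^{-1})\le\bar tT_0$ with $\bar t$ independent of $k$. Therefore

$$V(H_{k+1})\le\bar tT_0. \tag{2.11}$$

The leading block of (2.11) is

$$L^{-1}H_{k+1}L^{-T}+L^TH_{k+1}^{-1}L\le(\bar t+2)I,$$

which bounds $H_{k+1}$ and its inverse.

The line search gives $\alpha_k\ge\min\{1,(1-\sigma)/(\Lambda\|H_k\|)\}$. Hence $e_k^2\lesssim e_k^2-e_{k+1}^2$, so $e_{k+1}\le qe_k$ for some $q<1$. It also follows that $\|\delta x_k\|$ and $\|\delta g_k\|$ are comparable with $e_k$.

(ii) Put $E_k=H_k-A^{-1}$. The diagonal entries of (2.11), together with $\|A^{-1}\delta g_j-\delta x_j\|\lesssim e_j^2$, give

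$$\|E_k\delta g_j\|\lesssim(j+1)e_j^2\qquad(j<k). \tag{2.12}$$

Let $u_j=\delta g_j/\|\delta g_j\|$. We claim that $E_ku_k\to0$. Otherwise there is a subsequence along which $u_k$ converges and $\|E_ku_k\|$ stays away from zero. But for $j<k$ in this subsequence,

$$\|E_ku_k\|\lesssim(j+1)e_j+\|u_k-u_j\|,$$

and the right side tends to zero as $j\to\infty$. This proves the claim.

Thus $H_k\delta g_k-\delta x_k=o(e_k)$. For $d_k=-H_kg_k$ this gives $(H_k^{-1}-A)d_k=o(\|d_k\|)$, the condition of Dennis & Moré, 1977. Taylor's theorem yields

$$f(x_k+d_k)-f(x_k)=\tfrac12g_k^Td_k+o(\|d_k\|^2).$$

Since $\sigma<1/2$ and $\|d_k\|^2\lesssim-g_k^Td_k$, the unit step is accepted for all $k\ge k_0$, say. For these $k$ we have $g_{k+1}=H_k^{-1}(H_k\delta g_k-\delta x_k)$, so

$$e_{k+1}\lesssim\|E_k\delta g_k\|+e_k^2=o(e_k). \tag{2.13}$$

(iii) We use a determinant argument familiar from least squares estimation, see Lai & Wei, 1982. Put

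$$v_j=\delta g_j/e_j^2,\qquad P_k=I+\sum_{j<k}v_jv_j^T.$$

By (2.12), $\operatorname{tr}(E_kP_kE_k)\lesssim(k+1)^3$. Hence $\|E_kv_k\|^2\lesssim(k+1)^3v_k^TP_k^{-1}v_k$, and (2.13) gives

$$\Big(\frac{e_{k+1}}{e_k^2}\Big)^2\lesssim(k+1)^3\big(1+v_k^TP_k^{-1}v_k\big)=(k+1)^3\frac{\det P_{k+1}}{\det P_k}\qquad(k\ge k_0). \tag{2.14}$$

By the Cauchy–Binet formula, $\det P_{k+1}$ is the sum of the Gram determinants of all subfamilies of $v_0,\dots,v_k$ with at most $n$ members. There are at most $(k+2)^n$ of these. Since $\|v_j\|\lesssim1/e_j$ and $e_j$ decreases to zero, Hadamard's inequality gives, for large $k$,

$$\det P_{k+1}\lesssim(k+2)^n\prod_{j=k-n+1}^ke_j^{-2}. \tag{2.15}$$

Put $a_j=-\log e_j$, and increase $k_0$ so that $a_j\ge1$ for $j\ge k_0$. Summing the logarithms of (2.14) and using (2.15), we obtain

$$\sum_{j=k_0}^k(2a_j-a_{j+1})\le\sum_{j=k-n+1}^ka_j+O(k\log k).$$

After cancellation this gives

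$$a_{k+1}\ge\sum_{j=k_0}^{k-n}a_j-O(k\log k).$$

By the linear convergence in (i), the sum grows at least quadratically in $k$. So for any fixed $\varepsilon\in(0,1)$ and $N>n$,

$$a_k\ge(1-\varepsilon)\sum_{l=n+1}^Na_{k-l}\qquad\text{for all large }k. \tag{2.16}$$

If $1<\omega<\omega_n$, then $\sum_{l>n}\omega^{-l}=\omega^{-n}/(\omega-1)>1$. Choose $\varepsilon$ and $N$ so that $(1-\varepsilon)\sum_{l=n+1}^N\omega^{-l}\ge1$. For some $c>0$ the bound $a_k\ge c\omega^k$ holds at $N$ consecutive large indices, and by (2.16) it persists. Applying this with a slightly larger $\omega$ completes the proof. □

## 3. Discussion

When $T=0$, condition (2.5) says that $M$ is symmetric and positive semidefinite. Theorem 2.2 is therefore a quantitative form of Schnabel's criterion, as well as an extension of Nazareth's theorem. The rank condition cannot simply be omitted from part (ii). A single pair of nonzero orthogonal vectors satisfies (2.5) with $T=0$, but no positive definite matrix satisfies its quasi-Newton relation.

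The theorem also shows that two steps account for every obstruction. At $z=a+ib$, condition (2.5) involves only the pairs $(Sa,Ya)$ and $(Sb,Yb)$. Suppose that for each real $m\times2$ matrix $Z$, the data $SZ,YZ$ admit a positive definite matrix with violation at most $Z^TTZ$. Then, for regular data, one matrix meets the whole bound $T$.

With more than one prior step, the norms in Theorem 2.2(iii) must be restricted in some way. No update can be optimal for all $W$ with $W\delta x=\delta g$, even up to a constant factor. To see this, take $Y=I$ and

$$S=\begin{pmatrix}1&1/2&0\\-1/2&1&0\\0&0&1\end{pmatrix}.$$

Both $W=\operatorname{diag}(1,\varepsilon,1)$ and $W=\operatorname{diag}(\varepsilon,1,1)$ satisfy the current relation. For each of them, some positive definite update has $\operatorname{tr}V_W=\varepsilon$. But for any symmetric $\bar H$, one of the first two rows of $\bar H-S$ has norm at least $1/2$, so $\operatorname{tr}V_W(\bar H)\ge1/4$ for one of these weights. Our restriction is that the matrix defining the norm should itself respect the tolerances. This is the counterpart of Nazareth's requirement on the current step.

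Corollary 2.4 is elementary and overlaps in substance with Mifflin & Nazareth, 1994. Its role is to identify the general update with the BFGS update in the original setting. What we regard as new are the description of the attainable violations, the existence of one update serving all the associated norms, and Theorems 2.3 and 2.5.

Theorem 2.5 assumes neither exact line searches nor any linear independence of the steps. Griewank, Schlenkrich & Walther, 2006, obtain the order $\omega_n$ locally, also without an independence assumption, for an update that uses products with the Jacobian. Kumada, Marumo & Takeda, 2026, obtain the higher order $\omega_{n-1}$ for a globally convergent BFGS variant that uses exact generalized eigenvectors of the hessian. The method (2.10) needs only function values and one gradient per iteration. It keeps its matrices positive definite and satisfies the current relation exactly.

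The history in (2.10) need not be stored. Stack $Y$ above $S$, omit the last column, and divide the other columns by their tolerances to obtain a matrix $Z$. The constraint in (2.7) then reads

$$\bar H\delta g_k=\delta x_k,\qquad\big\|\bar H^{-1/2}[\bar H,\ -I]\,Z\big\|_2^2\le t.$$

This depends on $Z$ only through the $2n\times2n$ matrix $ZZ^T$, which receives one rank-one term per iteration. Storage is therefore $O(n^2)$. Nor must (2.7) be solved exactly, since the proof uses only the uniform bound (2.11). Each update does, however, require solving a matrix inequality, which costs considerably more than (1.1a). We have made no numerical tests and make no claim about practical efficiency.
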